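\documentclass[11pt]{article}
\usepackage[in]{fullpage}
\usepackage[parfill]{parskip}
\usepackage{amsmath,amsthm,amssymb}
\usepackage{algorithm,algorithmic}
\usepackage[authoryear]{natbib}
\usepackage[colorlinks,citecolor=blue,linkcolor=blue]{hyperref}

\newtheorem{theorem}{Theorem}[section]
\newtheorem{lemma}[theorem]{Lemma}
\newtheorem{proposition}[theorem]{Proposition}
\newtheorem{definition}[theorem]{Definition}
\newtheorem{assumption}[theorem]{Assumption}
\newcommand\norm[1]{\lVert#1\rVert}
\def\E{\mathbb{E}}
\def\P{\mathbb{P}}
\def\R{\mathbb{R}}
\def\F{\mathcal{F}}
\def\cP{\mathcal{P}}
\def\bu{\mathbf{u}}
\def\avg{\operatorname{avg}}
\def\Var{\operatorname{Var}}

\begin{document}

\title{\textbf{Smoothness Determines the Sample Complexity of Offline Reinforcement Learning with Differentiable Function Approximation}}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

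\begin{abstract}
\emph{Offline reinforcement learning} with \emph{differentiable function approximation} fits a nonlinear model with $d$ parameters to logged data. Under uniform coverage, Yin, Wang and Wang bounded the suboptimality by $d$ times a Fisher-information term. They asked whether the factor $d$ is essential and whether three derivatives are needed. Later work reduced $d$ to $\sqrt d$. We show that the two questions have a joint answer. Up to logarithms, we determine the minimax number of samples per step as a function of the dimension, the number of actions, the horizon, the coverage, the accuracy and the number of bounded derivatives. With one derivative, and for ReLU networks, $\sqrt d$ is necessary even with two actions. With two derivatives it can be replaced by $\sqrt{\log A}$, where $A$ is the number of actions, once the sample is large enough. A third derivative makes this happen with $d$ times fewer samples. Our algorithm, \emph{polarized fitted Q-learning}, needs Bellman completeness only for the model's own value functions. Under the stronger completeness assumed in earlier work, we also lower the factor in the variance-aware Fisher-information bound to $\sqrt{\min\{d,H\log A\}}$.
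\end{abstract}

\section{Introduction}

\emph{Offline reinforcement learning} seeks a good policy from data that another policy has collected. Practical methods usually fit a large nonlinear model to the Bellman equation, one regression at a time. It is therefore important to know how the amount of data required grows with the number of parameters.

\citet{yin2022offline} studied this question for models that are three times differentiable in a parameter $\theta\in\R^d$. Under a uniform coverage condition, their bound has the leading term
\begin{equation}\label{eq:yww}
\widetilde O(d)\cdot\sum_{h=1}^H\E_{\pi^\star}\norm{\nabla f(\theta^\star_h,s_h,a_h)}_{\Lambda_h^{\star-1}},
\end{equation}
where $\Lambda_h^\star$ is a Fisher information matrix. Each summand is the standard error of a single prediction, and it already grows with the model size. The factor in front is an additional charge. They left open whether this charge can be avoided and what happens with only one or two derivatives.

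\citet{di2024} lowered the factor to $\widetilde O(\sqrt d)$ without using derivatives. This matches the linear lower bounds of \citet{zanette2021} and \citet{yin2022linear}, which suggests that $\sqrt d$ is final and that smoothness is irrelevant. However, those lower bounds use exponentially many actions. We show that with few actions, smoothness decides whether the factor must be paid. Throughout, $z=(s,a)$ is a state-action pair, and any feature map is absorbed into $f$.

\begin{definition}[$q$-smooth function class]\label{def:class}
Let $\Theta\subset\{\theta\in\R^d:\norm\theta\le C_\Theta\}$ be compact. Let $\Theta^+$ be the set of points within distance $\sqrt\kappa$ of $\Theta$, where $\kappa\in(0,1]$ is the coverage constant of Assumption~\ref{as:cover}. For an integer $q\ge1$, the class $\F=\{f(\theta,\cdot):\theta\in\Theta\}$ is \emph{$q$-smooth} if $|f|\le 3H$ on $\Theta$ and, on the convex hull of $\Theta^+$, the model $f$ is $q$ times continuously differentiable in $\theta$ with
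\[
\norm{\nabla f(\theta,z)}\le\kappa_1,\qquad \norm{\nabla^jf(\theta,z)}_{\mathrm{op}}\le1\quad(2\le j\le q).
\]
\end{definition}

Rescaling $\theta$ always achieves $\kappa\le1$ and the unit bounds. The setting of \citet{yin2022offline} corresponds to $q=3$.

\textbf{Why should smoothness matter?} There are two reasons.
\begin{itemize}
\item The factor $\sqrt d$ pays for accuracy at all state-action pairs at once. A learner only needs accuracy on average along trajectories. For centered errors this costs $\sqrt{\log A}$.
\item The errors of a nonlinear fit are not centered. Curvature turns noise in $d$ directions into bias, and the number of derivatives limits how much of this bias can be removed.
\end{itemize}

\subsection{Related works}

\textbf{Offline RL with function approximation.} \citet{chen2019} analyze fitted Q-iteration under Bellman completeness. For linear MDPs, \citet{jin2021} analyze pessimistic value iteration, and \citet{yin2022linear} and \citet{xiong2023} make it variance-aware. \citet{zhang2022} use differentiable classes for policy evaluation. The closest results to ours are those of \citet{yin2022offline} and \citet{di2024}. Both assume uniform coverage, and both assume that the backup of \emph{every} bounded function lies in the class. Replacing $d$ by $\log A$ is familiar from linear bandits \citep{auer2002}, and we use the comparison with the uniform policy from \citet{kearns1999}.

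\textbf{Estimation of smooth functionals.} The trade-off between smoothness and dimension was found in statistics \citep{ibragimov1986,nemirovski2000}. A $q$-smooth functional of a $d$-dimensional Gaussian mean can be estimated at the rate $n^{-1/2}+(d/n)^{q/2}$ \citep{koltchinskii2021}; see \citet{chang2026} for recent progress. We borrow two ideas from this area. One is Nemirovski's lower bound by signed bumps. The other is to evaluate Taylor terms at independent estimates \citep{koltchinskii2023}.

That construction does not apply directly here, for two reasons. It starts from estimates that are already accurate at the parametric rate in each direction, which nonlinear least squares is not. It also returns corrected function values, whereas the next Bellman backup needs a parameter. For general estimating equations, \citet{lin2024} show that the plug-in estimator can need $n\gtrsim d^2$ and that the jackknife works for $n\gtrsim d^{3/2}$.

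\begin{table}[t]
\centering\small
\renewcommand{\arraystretch}{1.25}
\begin{tabular}{|c|c|c|c|}
\hline
Result & Derivatives & Completeness & Sample size $/\,H^2$\\
\hline\hline
\citet{yin2022offline} & $3$ & strong & $d^2N$ + lower order\\
\citet{di2024} & not used & strong & $dN$ + burn-in\\
\hline
Theorem~\ref{thm:main} (tight) & $1$ & ordinary & $dN$\\
Theorem~\ref{thm:main} (tight) & $2$ & ordinary & $\min\{dN,\ N\log A+d\sqrt N/\kappa\}$\\
Theorem~\ref{thm:main} (tight) & $\ge3$ & ordinary & $\min\{dN,\ N\log A+d/\kappa^2\}$\\
\hline
\end{tabular}
\caption{Sample sizes for accuracy $\varepsilon$, up to logarithms, when $\kappa_1=1$ and $N=H^2/(\kappa\varepsilon^2)$. The first two rows count episodes. Our rows count independent transitions per step. For episodes, our lower bounds are unchanged and our upper bounds grow by a factor $H$.}
\label{tab}
\end{table}

\subsection{Our contribution}

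Put $N=H^2\kappa_1^2/(\kappa\varepsilon^2)$. We prove that, up to logarithms,
\[
H^2\min\Big\{dN,\;\;N\log A+\frac d{\kappa^2}+\frac{d\,N^{1/q}}{\kappa}\Big\}
\]
transitions per step are necessary and sufficient to learn an $\varepsilon$-optimal policy (Theorem~\ref{thm:main}). To our knowledge, this is the first minimax characterization for differentiable function approximation. For $q\ge2$ and small $\varepsilon$, it improves the dependence on dimension of the best previous sample complexity by a factor $d/\log A$.

The upper bound rests on a nonlinear regression method whose fit is uniformly close to that of a well-specified linear regression (Theorem~\ref{thm:reg}). We also sharpen \eqref{eq:yww} itself (Theorem~\ref{thm:va}), and show that no such gain is possible for ReLU networks (Theorem~\ref{thm:special}).

\section{Preliminaries}

\textbf{Episodic Markov decision process.} The MDP has an arbitrary state space, $A\ge2$ actions, horizon $H$, transition kernels $P_h$ and random rewards in $[0,1]$ with means $r_h$. A reward may be correlated with the next state. States carry their step index, and identities at step $h$ are understood on the states of that step. We write $\cP_hV=r_h+P_hV$. A Markov policy $\pi$ has value functions $Q^\pi_h,V^\pi_h$ and expected return $v^\pi$, and a star marks an optimal policy. Put $H_h=H-h+1$, and let $[\,\cdot\,]_I$ denote clipping to an interval $I$.

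\textbf{Offline reinforcement learning.} An unknown behavior policy $\mu$ induces the law $d_h^\mu$ of $z_h$. For each $h$, the learner receives $n$ independent transitions $(z,r,s')$ with $z\sim d_h^\mu$, independently across steps. A set of $K$ episodes provides such data with $n=\lfloor K/H\rfloor$.

Constants $c,C>0$ depend only on $q$ and may change from line to line. We use
\[
\iota=\log\big(dnH(2+\kappa_1C_\Theta)\big),\qquad \eta=H\sqrt{\frac{\iota}{\kappa n}},\qquad \rho=\sqrt d\,\eta .
\]
Here $\eta$ is the scale of the parameter noise in one direction, and $\rho$ is its scale in norm.

\subsection{Assumptions}

Let $V_{\theta,h}(s)=\max_a[f(\theta,s,a)]_{[0,H_h]}$ and $V_{\theta,H+1}=0$.

\begin{assumption}[Bellman Completeness]\label{as:bc}
$\cP_hV_{\theta,h+1}\in\F$ for all $h\le H$ and $\theta\in\Theta^+$.
\end{assumption}

This is ordinary completeness with a margin, since $\theta$ ranges over $\Theta^+$. The margin plays the role of the interior-point condition in the proofs of \citet{yin2022offline}. We say that completeness is \emph{strong} if in addition $\cP_hV\in\F$ for all $h<H$ and all $V$ with $\norm V_\infty\le H$. The exact completeness assumed by \citet{yin2022offline} implies both versions.

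\begin{assumption}[Uniform Coverage, \citealp{yin2022offline}]\label{as:cover}
For all $h$ and $\theta,\theta'\in\Theta$,
\[
(\star)\quad\E_{d_h^\mu}\big(f(\theta,z)-f(\theta',z)\big)^2\ge\kappa\norm{\theta-\theta'}^2,\qquad
(\star\star)\quad\E_{d_h^\mu}\nabla f(\theta,z)\nabla f(\theta,z)^\top\succeq\kappa I.
\]
\end{assumption}

Taking traces in $(\star\star)$ gives $d\kappa\le\kappa_1^2$.

Fix $(q,d,A,H,\kappa,\kappa_1,C_\Theta)$. The \emph{minimax sample complexity} $n^\star(\varepsilon)$ is the least $n$ with the following property. For every $q$-smooth class with these constants, some algorithm achieves $\E[v^\star-v^{\widehat\pi}]\le\varepsilon$ on all MDPs and behavior policies satisfying Assumptions~\ref{as:bc} and~\ref{as:cover}.

\section{Smoothness Determines the Sample Complexity}

We begin with a baseline that needs only one derivative. Its rate is known in substance \citep{di2024}.

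\begin{proposition}\label{prop:ls}
Let $q\ge1$ and suppose Assumptions~\ref{as:bc} and~\ref{as:cover} hold. Fitted Q-iteration with least squares satisfies $\E[v^\star-v^{\widehat\pi}]\le CH\kappa_1\rho$.
\end{proposition}

\textbf{Motivation of polarization.} Let $\theta=(x,t)\in\R^{d-1}\times\R$. Suppose we observe $\sqrt\kappa\,x$ and $\sqrt\kappa\,t-\norm x^2/2$, with independent noise of variance $1/n$ in each coordinate. Unconstrained least squares has
\[
\E\widehat t-t=\frac{d-1}{2\kappa^{3/2}n}.
\]
This bias exceeds the noise level $(\kappa n)^{-1/2}$ until $n$ reaches order $d^2/\kappa^2$. It arises because $\norm{\widehat x}^2$ multiplies the noise by itself. It would vanish if we used $\langle\widehat x_1,\widehat x_2\rangle$ with two independent unbiased estimates.

In a general model, no coordinate has an unbiased estimate to start from. We therefore give each data fold its own copy of the parameter, let every Taylor term use each copy at most once, and solve for all copies together. Given a pilot $\bar\theta$ and $\bu=(u_1,\dots,u_{q-1})$, define
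\begin{equation}\label{eq:T}
g(z)=\nabla f(\bar\theta,z),\qquad T(\bu,z)=\sum_{k=2}^{q-1}\frac1{k!}\nabla^kf(\bar\theta,z)[u_1,\dots,u_k].
\end{equation}

\textbf{Algorithm~\ref{alg} description.} Lines 3--7 form the regression routine, which we call \emph{polarized least squares}. It solves one nonlinear least-squares problem, as ordinary fitted Q-iteration does. The rest is a logarithmic number of linear regressions. We write $\avg_j$ for the average over fold $I_j$.

\begin{algorithm}[H]
\caption{Polarized Fitted Q-Learning ($q\ge2$)}\label{alg}
\begin{algorithmic}[1]
\STATE Set $\widehat V_{H+1}=0$.
\FOR{$h=H,\dots,1$}
\STATE Form responses $y=r+\widehat V_{h+1}(s')$. Split them into folds $I_0,\dots,I_{q-1}$ of size $\lfloor n/q\rfloor$.
\STATE Choose $\bar\theta\in\arg\min_{\theta\in\Theta}\avg_0(f(\theta,z)-y)^2$. Define $g,T$ by \eqref{eq:T}, and put $\Sigma_j=\avg_j gg^\top$.
\STATE Start at $\bu=0$ and repeat $\bu\leftarrow\Phi(\bu)$ for $\lceil\log_2n\rceil$ rounds, where
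\[
\Phi_j(\bu)=\Sigma_j^{-1}\avg_j\Big[g(z)\big(y-f(\bar\theta,z)-T(\bu,z)\big)\Big],\qquad 1\le j\le q-1.
\]
\STATE Set $\widehat\theta_h=\bar\theta+\frac1{q-1}\sum_ju_j$.
\STATE If some $\Sigma_j$ is singular or $\norm{\widehat\theta_h-\bar\theta}>\sqrt\kappa$, use $\widehat\theta_h=\bar\theta$ instead.
\STATE Set $\widehat Q_h=[f(\widehat\theta_h,\cdot)]_{[0,H_h]}$ and $\widehat V_h=\max_a\widehat Q_h(\cdot,a)$. Let $\widehat\pi_h$ be greedy for $\widehat Q_h$.
\ENDFOR
\STATE \textbf{Output:} $\widehat\pi$.
\end{algorithmic}
\end{algorithm}

\begin{theorem}[Uniform linearization]\label{thm:reg}
Let $\F$ be $q$-smooth with $q\ge2$. Consider $n$ i.i.d.\ pairs $(z,y)$ with $|y|\le3H$ and $\E[y\mid z]=f(\theta^\circ,z)$ for some $\theta^\circ\in\Theta$. Suppose the law of $z$ satisfies $(\star)$ and $(\star\star)$, and
\begin{equation}\label{eq:burn}
n\ge C\iota\Big(\frac{H^2d}{\kappa^2}+\frac{\kappa_1^2}{\kappa}\Big).
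\end{equation}
Put $\xi=y-f(\theta^\circ,z)$, $S_j=\Sigma_j^{-1}\avg_j[g\xi]$ and $S=\frac1{q-1}\sum_{j\ge1}S_j$. With probability at least $1-1/n$, polarized least squares returns $\widehat\theta$ with
\[
\sup_z\big|f(\widehat\theta,z)-f(\theta^\circ,z)-g(z)^\top S\big|\le\frac{C\kappa_1}{\sqrt\kappa}\,(\rho\eta+\rho^q).
\]
\end{theorem}

The vector $S$ is the centered error of a well-specified linear regression. The usual expansion of least squares leaves a remainder proportional to $\rho^2$. Here the second-order remainder is $\rho\eta=\rho^2/\sqrt d$.

\begin{theorem}\label{thm:upper}
Let $q\ge2$, and suppose Assumptions~\ref{as:bc} and~\ref{as:cover} and condition \eqref{eq:burn} hold. Then Algorithm~\ref{alg} satisfies
\[
\E[v^\star-v^{\widehat\pi}]\le CH^2\kappa_1\sqrt{\frac{\log A+\iota}{\kappa n}}+\frac{CH\kappa_1}{\sqrt\kappa}\Big(\frac{H^2d\iota}{\kappa n}\Big)^{q/2}.
\]
\end{theorem}

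Our main result is that Proposition~\ref{prop:ls} and Theorem~\ref{thm:upper} together are optimal.

\begin{theorem}[Minimax sample complexity]\label{thm:main}
Let $q\ge1$, $d\ge3$, $A\ge2$, $H\ge1$, $\kappa\le1$, $\kappa_1^2\ge250Hd\kappa$, $C_\Theta\ge H/\sqrt\kappa$ and $0<\varepsilon\le c$. Put
\[
N=\frac{H^2\kappa_1^2}{\kappa\varepsilon^2},\qquad
\Psi=\min\Big\{dN,\;\;N\log A+\frac d{\kappa^2}+\frac{d\,N^{1/q}}\kappa\Big\}.
\]
Then
\[
cH^2\Psi\;\le\; n^\star(\varepsilon)\;\le\;\widetilde O(H^2\Psi).
\]
The lower bound also holds when the learner receives $n$ complete episodes.
\end{theorem}

The conditions on $\kappa_1$ and $C_\Theta$ are used only for the lower bound. For $H=1$, ordinary and strong completeness coincide. Hence the dependence on $d,A,\kappa,\kappa_1$ and $\varepsilon$ cannot be improved under strong completeness either.

\textbf{What each derivative buys.} Take $\kappa_1=1$ and $A=2$, so that $d\kappa\le1$. For $q=1$ we have $\Psi=dN$ at every accuracy. For $q=2$, the rate $\Psi\asymp N$ starts at $N\asymp d^2/\kappa^2$. For $q\ge3$, Young's inequality gives
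\[
dN^{1/q}/\kappa\le N+(d/\kappa)^{3/2}\le N+d/\kappa^2,
\]
so that rate starts at $N\asymp d/\kappa^2$. This gives Table~\ref{tab}. In this normalization the third derivative is useful and a fourth adds nothing. When gradients are large relative to curvature, every derivative helps. For example, if $\kappa=1$, $\kappa_1^2\asymp d$ and $H,A,\varepsilon$ are fixed, then $n^\star=\widetilde\Theta(d^{1+1/q})$.

\textbf{A threshold that smoothness cannot move.} Keep $\kappa_1=1$ and $A=2$, and let $q\ge3$ and $H\sqrt\kappa\le c$. Then $\Psi\asymp d/\kappa^2$ for all $N$ between $1/\kappa^2$ and $d/\kappa^2$. Thus the best attainable error falls by a factor $\sqrt d$ while the sample grows by only a logarithmic factor. In $d$ and $\kappa$, this threshold coincides with the burn-in requirement of \citet{yin2022offline}. The hard model is quadratic in $\theta$, so the threshold persists for every $q$.

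\textbf{Symmetric parameterizations.} The proof of Theorem~\ref{thm:upper} uses $(\star)$ only to place the pilot near \emph{some} parameter that represents the target. So in $(\star)$, the distance to $\theta'$ may be replaced by the distance to the set of parameters in $\Theta$ representing $f(\theta',\cdot)$. This allows permutation symmetries of hidden units.

\subsection{Sketch of the Analysis}

For Theorem~\ref{thm:reg}, consider the ideal copies $\widetilde u_j=\theta^\circ-\bar\theta+S_j$. Given the covariates they are independent, and $T$ is affine in each of them. The nonlinear terms therefore see each noise vector in only one direction at a time. It follows that $\widetilde\bu$ nearly solves $\bu=\Phi(\bu)$. Since $\Phi$ is a contraction, the computed copies are close to $\widetilde\bu$ in norm, although they are not themselves independent.

For Theorem~\ref{thm:upper}, the linear errors along a fixed trajectory form a backward martingale. The trajectory law of any policy has density at most $A^H$ with respect to that of the uniform policy. One exponential moment thus controls all policies, including $\widehat\pi$.

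For the nonlinear lower bounds, the data measure a codeword $x$, and the better action is one bit of its index. The model ties this bit to $x$, so uniform coverage holds. The data reveal nothing further about the bit, and learning it is as hard as decoding $x$. The full proofs are in Appendices~\ref{app:reg}, \ref{app:upper} and~\ref{app:lower}.

\section{Instance-Dependent Learning via Variance Awareness}

The gain also appears in the Fisher-information bound \eqref{eq:yww}. We return to $K$ complete episodes and strong completeness. Write $Q_h^\star=f(\theta_h^\star,\cdot)$ and
\[
\sigma_h^{\star2}=\max\{1,\Var_{P_h}V^\star_{h+1}\},\qquad
\Lambda_h^\star=K\,\E_{d_h^\mu}\big[\nabla f(\theta_h^\star,z)\nabla f(\theta_h^\star,z)^\top/\sigma_h^{\star2}(z)\big].
\]
The notation $O_*$ hides a polynomial in $H,d,\kappa_1,1/\kappa$ and $\log(K(2+C_\Theta))$.

\begin{theorem}\label{thm:va}
Let $q\ge2$, and suppose strong completeness and Assumption~\ref{as:cover} hold. The pessimistic algorithm in Appendix~\ref{app:va} satisfies
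\[
\E[v^\star-v^{\widehat\pi}]\le C\sqrt{\min\{d,H\log A\}+\log K}\;\sum_{h=1}^H\E_{\pi^\star}\norm{\nabla f(\theta_h^\star,z_h)}_{\Lambda_h^{\star-1}}+O_*\Big(\frac1K\Big).
\]
\end{theorem}

Up to logarithms, the leading factor is never larger than the $\sqrt d$ of \citet{di2024}. It stops growing with the model once $d>H\log A$.

\textbf{On the statistical limits of specific models.} Theorem~\ref{thm:main} concerns the worst class. Two simple models already show similar obstructions.

\begin{theorem}\label{thm:special}
Suppose the conditions of Theorem~\ref{thm:main} hold and $A=2$. In each case below there are instances with convex $\Theta$, satisfying Assumptions~\ref{as:bc} and~\ref{as:cover}, on which accuracy $\varepsilon$ requires the stated sample size.
\begin{enumerate}
\item[(i)] If $d\ge C$ and $\varepsilon\le c/\log d$, a $\kappa_1$-Lipschitz one-hidden-layer ReLU network
\[
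f(\theta,z)=\phi_0(z)+\sum_{i=1}^d\big(\phi_i(z)\theta_i+\phi_i'(z)\big)_+
\]
requires $n\ge cH^2dN/\log^2d$.
\item[(ii)] If $N\ge C/\kappa^2$, a $q$-smooth model that is quadratic in $\theta$ requires $n\ge cH^2\sqrt{dN}/\kappa$.
\end{enumerate}
\end{theorem}

In contrast to (i), any network with a twice continuously differentiable activation that satisfies our assumptions needs only $\widetilde O(H^2N)$ samples for small $\varepsilon$. By (ii), the rate $H^2N$ cannot start before $N\asymp d/\kappa^2$ even when $\Theta$ is convex.

\section{Conclusion, Limitation and Future Directions}

We have determined how the parameter dimension enters the sample complexity of offline RL with differentiable models under uniform coverage. With few actions, it multiplies the leading term $N$ for nonsmooth models. For smooth models it moves to lower-order terms.

Several gaps remain. For complete episodes, the two sides of Theorem~\ref{thm:main} differ by a factor $H$, because we use separate episodes at each step. The lower bound $d/\kappa^2$ uses a disconnected parameter set, which the definition of \citet{yin2022offline} permits. For convex sets, we can only replace this one term by the weaker Theorem~\ref{thm:special}(ii). Finally, like the earlier work, we assume uniform coverage and access to a global least-squares minimizer. Models with singular Fisher information are not covered.

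\appendix
\begin{center}{\LARGE\textbf{Appendix}}\end{center}

\section{Analyzing Polarized Least Squares}\label{app:reg}

We use the regression setting of Theorem~\ref{thm:reg}. The first lemma is standard. It needs neither $q\ge2$ nor \eqref{eq:burn}.

\begin{lemma}\label{lem:pilot}
Least squares on at least $cn$ samples returns $\bar\theta$ with $\norm{\bar\theta-\theta^\circ}\le C\rho$, with probability at least $1-1/(4n)$.
\end{lemma}

\begin{proof}
Let $X_\theta=(f(\theta,z)-y)^2-(f(\theta^\circ,z)-y)^2$. Then
\[
\E X_\theta=\E(f(\theta,z)-f(\theta^\circ,z))^2,\qquad |X_\theta|\le36H^2,\qquad \Var X_\theta\le144H^2\,\E X_\theta,
\]
and $X_\theta$ is $12H\kappa_1$-Lipschitz in $\theta$. Take a $1/(\kappa_1n)$-net of $\Theta$ with at most $(1+2\kappa_1C_\Theta n)^d$ points. Bernstein's inequality and a union bound show that, with the stated probability,
\[
\E X_\theta\le2\avg X_\theta+CH^2d\iota/n\quad\text{for all }\theta\in\Theta.
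\]
At $\bar\theta$ the average is nonpositive. Now apply $(\star)$.
\end{proof}

\begin{proof}[Proof of Theorem~\ref{thm:reg}]
Condition \eqref{eq:burn} gives $\eta\le\rho\le c\sqrt\kappa$, with $c$ as small as we need. Put $u^\circ=\theta^\circ-\bar\theta$, $\bu^\circ=(u^\circ,\dots,u^\circ)$ and $\widetilde u_j=u^\circ+S_j$. Write $\norm\bu=\max_j\norm{u_j}$.

\textbf{Step 1: the linear terms.} Given $\bar\theta$, the matrices $gg^\top$ are i.i.d.\ and have norm at most $\kappa_1^2$. Their mean is at least $\kappa I$ by $(\star\star)$. The matrix Chernoff bound \citep{tropp2012} gives
\[
\P\big(\Sigma_j\not\succeq\tfrac\kappa2I\big)\le d\exp\big(-\lfloor n/q\rfloor\kappa/(8\kappa_1^2)\big).
\]
So the event $\mathcal G$ that $\Sigma_j\succeq\frac\kappa2I$ for all $j\ge1$ has probability at least $1-1/(4n)$.

Condition on $I_0$ and on all covariates, and assume $\mathcal G$. The vectors $S_j$ are now independent. For fixed $a$, the variable $a^\top S_j$ is a weighted sum of independent centered noises, each with range at most $6H$. Its squared weights sum to $a^\top\Sigma_j^{-1}a/|I_j|$. Hoeffding's lemma yields
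\begin{equation}\label{eq:subg}
\E\exp(a^\top S_j)\le\exp\Big(\frac{CH^2\norm a^2}{\kappa n}\Big)\qquad(a\in\R^d).
\end{equation}
A union bound over a $\frac12$-net of the unit sphere gives $\max_j\norm{S_j}\le C\rho$ with probability at least $1-1/(4n)$. Together with Lemma~\ref{lem:pilot}, this lets us fix $R=C_1\rho\le\sqrt\kappa\le1$ such that
\[
\norm{u^\circ}+\max_j\norm{S_j}\le R/4 .
\]

\textbf{Step 2: contraction.} For a function $\psi$ on the sample, let $L_j\psi=\Sigma_j^{-1}\avg_j[g\psi]$. The function $g^\top L_j\psi$ is an orthogonal projection of $\psi$ on fold $j$. Therefore
\begin{equation}\label{eq:proj}
\norm{L_j\psi}\le\sqrt{2/\kappa}\;\max_{z\in I_j}|\psi(z)|.
\end{equation}
The function $T(\cdot,z)$ is affine in each $u_i$. On $\mathcal B=\{\norm\bu\le R\}$, its gradient in $u_i$ has norm at most $\sum_{k\ge2}R^{k-1}/k!\le R$. By \eqref{eq:proj}, $\Phi$ is Lipschitz on $\mathcal B$ with constant $qR\sqrt{2/\kappa}\le\frac14$.

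\textbf{Step 3: $\widetilde\bu$ is nearly a fixed point.} Taylor's theorem gives
\[
y=f(\bar\theta,z)+g(z)^\top u^\circ+T(\bu^\circ,z)+e(z)+\xi,\qquad|e(z)|\le R^q.
\]
Hence
\begin{equation}\label{eq:res}
\Phi_j(\widetilde\bu)-\widetilde u_j=L_j\big[e+T(\bu^\circ,\cdot)-T(\widetilde\bu,\cdot)\big].
\end{equation}
Replace the arguments of $T$ one at a time. Since $T$ is affine in each,
\[
T(\widetilde\bu,z)-T(\bu^\circ,z)=\sum_{i=1}^{q-1}a_i(z)^\top S_i,\qquad
a_i(z)=\nabla_{u_i}T\big((\widetilde u_1,\dots,\widetilde u_{i-1},u^\circ,\dots,u^\circ),z\big).
\]
Under our conditioning, $a_i(z)$ depends only on $S_1,\dots,S_{i-1}$, so it is independent of $S_i$. Apply \eqref{eq:subg} and a union bound over $i$ and the sample covariates. With probability at least $1-1/(4n)$, all of them satisfy $|a_i(z)^\top S_i|\le C\eta\norm{a_i(z)}$. On the events of Step~1, $\norm{a_i(z)}\le R$. Thus \eqref{eq:proj} and \eqref{eq:res} give
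\[
\norm{\Phi(\widetilde\bu)-\widetilde\bu}\le\delta_0:=\sqrt{2/\kappa}\,(R^q+CR\eta)\le R/4 .
\]

\textbf{Step 4: conclusion.} For $\bu\in\mathcal B$, Steps 2 and 3 give
\[
\norm{\Phi(\bu)-\widetilde\bu}\le\tfrac14\norm{\bu-\widetilde\bu}+\delta_0 .
\]
In particular, $\norm{\Phi(\bu)}\le R/4+5R/16+R/4\le R$. The iterates therefore stay in $\mathcal B$, and Line~7 does not change the output. The last iterate is within $R/n+2\delta_0$ of $\widetilde\bu$. Since $1/n\le\eta/\sqrt\kappa$, averaging over $j$ yields
\[
\norm{\widehat\theta-\theta^\circ-S}\le C(\rho\eta+\rho^q)/\sqrt\kappa .
\]
Both $\widehat\theta$ and $\theta^\circ$ lie within $R$ of $\bar\theta$. So, for every $z$,
\[
\big|f(\widehat\theta,z)-f(\theta^\circ,z)-g(z)^\top(\widehat\theta-\theta^\circ)\big|\le R^2.
\]
Finally, $\norm{g(z)}\le\kappa_1$ and $\rho^2=\sqrt d\,\rho\eta\le\kappa_1\rho\eta/\sqrt\kappa$. The four failure probabilities sum to at most $1/n$.
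\end{proof}

\section{Proofs of the Upper Bounds}\label{app:upper}

\subsection{Suboptimality decomposition}

The next lemma preserves cancellation between steps despite the clipping.

\begin{lemma}\label{lem:dec}
Let $\widehat V_{H+1}=0$, $\widehat Q_h=[\cP_h\widehat V_{h+1}+e_h]_{[0,H_h]}$ and $\widehat V_h=\max_a\widehat Q_h(\cdot,a)$. The greedy policy satisfies
\[
v^\star-v^{\widehat\pi}\le2\sup_\pi\E_\pi\max_{t\le H}\Big|\sum_{h\le t}e_h(z_h)\Big|.
\]
\end{lemma}

\begin{proof}
Since $Q_h^{\widehat\pi}$ and $Q_h^\star$ take values in $[0,H_h]$,
\[
\widehat Q_h-Q_h^{\widehat\pi}\le\big(e_h+P_h(\widehat V_{h+1}-V^{\widehat\pi}_{h+1})\big)_+,\qquad
Q_h^\star-\widehat Q_h\le\big(-e_h+P_h(V^\star_{h+1}-\widehat V_{h+1})\big)_+.
\]
Define $M_{H+1}=0$ and $M_h=(e_h(z_h)+M_{h+1})_+$. Then $M_1=\max_{0\le t\le H}\sum_{h\le t}e_h(z_h)$. Backward induction and Jensen's inequality give $(\widehat V_h-V_h^{\widehat\pi})(s)\le\E_{\widehat\pi}[M_h\mid s_h=s]$.

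The same argument along $\pi^\star$, with $-e_h$ in place of $e_h$, bounds $V_1^\star-\widehat V_1$. Here we use $\widehat V_h(s)\ge\widehat Q_h(s,a)$ for all $a$. Add the two bounds.
\end{proof}

\subsection{Proof of Proposition~\ref{prop:ls}}

The function $\widehat V_{h+1}$ is independent of the data at step $h$. By Assumption~\ref{as:bc}, that regression is well specified. Lemma~\ref{lem:pilot} gives $\norm{e_h}_\infty\le C\kappa_1\rho$ for all $h$, except with probability $H/n$. By Lemma~\ref{lem:dec}, the expected suboptimality is at most $CH\kappa_1\rho+H^2/n$. The second term is absorbed by the first. \qed

\subsection{Proof of Theorem~\ref{thm:upper}}

Line~7 ensures $\widehat\theta_{h+1}\in\Theta^+$. So, given the data of later steps, the regression at step $h$ is well specified. Let $X_h(z)$ be its linear term $g(z)^\top S$, set to zero when $\mathcal G$ fails. By Theorem~\ref{thm:reg}, except with probability $H/n$,
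\begin{equation}\label{eq:eX}
\norm{e_h-X_h}_\infty\le C\kappa_1(\rho\eta+\rho^q)/\sqrt\kappa\qquad\text{for all }h.
\end{equation}

Fix a trajectory $(z_1,\dots,z_H)$. By \eqref{eq:subg}, given the data of later steps, $X_h(z_h)$ is centered and subgaussian with variance proxy $\sigma^2=CH^2\kappa_1^2/(\kappa n)$. Integrating out steps $1,2,\dots$ in that order shows that each partial sum has proxy at most $H\sigma^2$. Hence $M=\max_t|\sum_{h\le t}X_h(z_h)|$ satisfies
\[
\E e^{\lambda M}\le2He^{\lambda^2H\sigma^2/2}\qquad(\lambda>0).
\]
The trajectory law of any policy has density at most $A^H$ with respect to that of the uniform policy. Two applications of Jensen's inequality give
\[
\E\sup_\pi\E_\pi M\le\frac1\lambda\log\big(A^H\,\E\,\E_{\mathrm{unif}}e^{\lambda M}\big)
\le\frac{H\log A+\log(2H)}\lambda+\frac{\lambda H\sigma^2}2 .
\]
For the best $\lambda$, this is at most $CH\sigma\sqrt{\log A}$. Combine this with \eqref{eq:eX} and Lemma~\ref{lem:dec}, and use $\rho\eta/\sqrt\kappa\le\eta$. The failure event contributes $H^2/n$, which is absorbed. \qed

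\subsection{The upper bound in Theorem~\ref{thm:main}}

If $n\ge C\iota H^2dN$, Proposition~\ref{prop:ls} gives accuracy $\varepsilon$. This covers $q=1$, where $\Psi=dN$ because $\kappa\le1$.

Now let $q\ge2$ and $n\ge C\iota H^2(N\log A+d/\kappa^2+dN^{1/q}/\kappa)$. Then \eqref{eq:burn} holds, since $N\ge\kappa_1^2/\kappa$. The bound in Theorem~\ref{thm:upper} equals
\[
C\varepsilon\sqrt{H^2N(\log A+\iota)/n}+C\varepsilon\sqrt N\rho^q,
\]
and each term is at most $\varepsilon/2$. \qed

\section{Proof of Theorem~\ref{thm:va}}\label{app:va}

We combine Theorem~\ref{thm:reg} with variance weighting \citep{yin2022linear,yin2022offline} and a reference value function \citep{xie2021,xiong2023}. We may assume that $K$ exceeds any fixed polynomial of the type hidden in $O_*$, since otherwise the claim is trivial. We may also discard events of probability $O_*(1/K)$. Split the episodes into four equal parts, and put $p=\min\{d,H\log A\}+\log K$.

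Let $\mathrm{LS}_h(V)$ be the least-squares fit to $r+V(s')$ on at least $\lfloor K/(4H)\rfloor$ episodes independent of $V$. If $\norm V_\infty\le H$, strong completeness and Lemma~\ref{lem:pilot} give
\[
\norm{\mathrm{LS}_h(V)-\cP_hV}_\infty\le\alpha,\qquad\alpha=O_*(K^{-1/2}).
\]
For bounded $U\ne0$, define $\widehat P_hU=\norm U_\infty\big(\mathrm{LS}_h(U/\norm U_\infty)-\mathrm{LS}_h(0)\big)$, and let $\widehat P_h0=0$. Then
\begin{equation}\label{eq:Phat}
\norm{\widehat P_hU-P_hU}_\infty\le2\alpha\norm U_\infty .
\end{equation}

\textbf{Step 1: reference.} On the first part, run least-squares fitted Q-iteration with a separate block of episodes for each step. Its value functions satisfy $\norm{V_h^\circ-V_h^\star}_\infty\le H\alpha$.

\textbf{Step 2: weights.} On the second part, compute
\[
\widehat\sigma_h^2=\big[\widehat P_h\big((V^\circ_{h+1})^2\big)-(\widehat P_hV^\circ_{h+1})^2\big]_{[1,H^2]}.
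\]
By \eqref{eq:Phat} and Step~1, $\norm{\widehat\sigma_h^2-\sigma_h^{\star2}}_\infty=O_*(K^{-1/2})$.

\textbf{Step 3: weighted regression.} For each $h$, use the whole third part to run polarized least squares with $q=2$, model $f/\widehat\sigma_h$ and responses $(r+V^\circ_{h+1}(s'))/\widehat\sigma_h$. This model satisfies coverage with constant $\kappa/H^2$. Let $\bar\theta_h$ be the pilot and $\widehat\theta_h$ the output. Put
\[
g_h=\nabla f(\bar\theta_h,\cdot),\qquad\Lambda_h=\sum_{I_1}g_hg_h^\top/\widehat\sigma_h^2,\qquad\Gamma_h(z)=2C_2\sqrt p\,\norm{g_h(z)}_{\Lambda_h^{-1}},
\]
where $C_2$ is a large constant. Theorem~\ref{thm:reg} gives, uniformly in $z$,
\[
f(\widehat\theta_h,z)-\cP_hV^\circ_{h+1}(z)=g_h(z)^\top S+O_*(1/K),\qquad S=\Lambda_h^{-1}\sum_{I_1}g_h\xi/\widehat\sigma_h^2,
\]
with $\xi=r+V^\circ_{h+1}(s')-\cP_hV^\circ_{h+1}(z)$. Steps 1 and 2 imply $\Var(\xi\mid z)\le5\widehat\sigma_h^2(z)$.

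Condition on the first two parts, the pilot and the covariates at step $h$. For a unit vector $a$, the sum $a^\top\Lambda_h^{1/2}S$ has variance at most $5$. Its terms are bounded by $O_*(K^{-1/2})\le p^{-1/2}$. By Bernstein's inequality, its absolute value exceeds $C_2\sqrt p$ with probability at most $e^{-2p}$.

Let $\mathcal Z_h=\{z:|g_h(z)^\top S|>\Gamma_h(z)\}$. If $d\le H\log A$, a union bound over a $\frac12$-net of size $5^d$ shows that $\mathcal Z_h$ is empty except with probability $K^{-2}$. Otherwise, each fixed $z$ lies in $\mathcal Z_h$ with probability at most $e^{-2p}\le A^{-H}K^{-2}$, and we compare with the uniform policy. In both cases,
\begin{equation}\label{eq:bad}
\E\sup_\pi\P_\pi(z_h\in\mathcal Z_h)\le K^{-2}.
\end{equation}

\textbf{Step 4: planning.} Set $\widehat V_{H+1}=0$. Using a separate block of the fourth part for each step, compute backward
\[
\widehat Q_h=\big[f(\widehat\theta_h,\cdot)-\Gamma_h+\widehat P_h(\widehat V_{h+1}-V^\circ_{h+1})\big]_{[0,H_h]},\qquad\widehat V_h=\max_a\widehat Q_h(\cdot,a).
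\]
Output the greedy policy $\widehat\pi$.

Let $\zeta_h=\cP_h\widehat V_{h+1}-\widehat Q_h$. Step~3 and \eqref{eq:Phat} give $\norm{\zeta_h}_\infty=O_*(K^{-1/2})$. Summing over steps and using Step~1, we get $\norm{\widehat V_h-V_h^\circ}_\infty=O_*(K^{-1/2})$. A second use of \eqref{eq:Phat} shows that the last term in $\widehat Q_h$ has error $O_*(1/K)$. Thus, outside $\mathcal Z_h$,
\[
-O_*(1/K)\le\zeta_h\le2\Gamma_h+O_*(1/K),
\]
and $|\zeta_h|\le H$ everywhere. A greedy policy satisfies $v^\star-v^{\widehat\pi}\le\sum_h(\E_{\pi^\star}\zeta_h-\E_{\widehat\pi}\zeta_h)$ \citep[Lemma~3.1]{jin2021}. By \eqref{eq:bad}, it remains to bound $2\sum_h\E_{\pi^\star}\Gamma_h$.

Lemma~\ref{lem:pilot}, Step~1 and $(\star)$ give $\norm{\bar\theta_h-\theta_h^\star}=O_*(K^{-1/2})$. Hence $g_h$ is uniformly within $O_*(K^{-1/2})$ of $\nabla f(\theta_h^\star,\cdot)$. By Step~2, the mean of $g_hg_h^\top/\widehat\sigma_h^2$ is then within $O_*(K^{-1/2})$ of $\Lambda_h^\star/K\succeq\kappa H^{-2}I$. Since $|I_1|\ge K/9$, the matrix Chernoff bound gives $\Lambda_h\succeq c\Lambda_h^\star$. Therefore
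\[
\Gamma_h(z)\le C\sqrt p\,\norm{\nabla f(\theta_h^\star,z)}_{\Lambda_h^{\star-1}}+O_*(1/K),
\]
which proves the theorem. \qed

\section{The Lower Bounds}\label{app:lower}

\subsection{A common construction}

Set
\[
D=d-2,\qquad\tau=5\sqrt\kappa,\qquad\Delta=32\varepsilon/H,\qquad\gamma=2\Delta/\kappa_1=64/\sqrt{\kappa N}.
\]
The condition on $\kappa_1$ gives $5\tau\le\kappa_1$ and $\tau\sqrt{HD}\le\kappa_1$. In particular, $\tau\gamma\le\Delta$.

Write $\theta=(b,x,t)\in\R\times\R^D\times\R$ and $\Theta=[0,H/\tau]\times\Theta_0$. Each construction specifies $\Theta_0$, a function $\ell(x,t)$ and payoffs $w_a(x,t)$ with $w_0=0$. The states and the model at step $h$ are as follows.
\begin{center}
\renewcommand{\arraystretch}{1.25}
\begin{tabular}{|c|c|c|}
\hline
State & Probability under $\nu$ & $f(\theta,z)$\\
\hline
decision, with action $a$ & $1/2$ & $\tau b+w_a(x,t)$\\
link & $1/2-1/(4H)$ & $\tau b+\ell(x,t)$\\
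probe $(i,\pm)$, $i\le D$ & $1/(8HD)$ each & $H_h/2\pm\tau\sqrt{HD}\,x_i$\\
good & $0$ & $H_h$\\
bad & $0$ & $0$\\
\hline
\end{tabular}
\end{center}

\textbf{The MDP.} Each step has its own hidden pair $(x,t)\in\Theta_0$, which will satisfy
\[
\ell(x,t)=0,\qquad|w_a(x,t)|\le\tfrac12,\qquad\tau\sqrt{HD}\norm x_\infty\le\tfrac12.
\]
The initial state is drawn from $\nu$. The decision state pays $\frac12+w_a(x,t)$ and the link state pays $\frac12$. Both are followed by a fresh draw from $\nu$. At probe $(i,\pm)$, a coin is tossed with success probability $\frac12\pm\tau\sqrt{HD}\,x_i/H_h$. Success pays $1$ and leads to the good state. Failure pays $0$ and leads to the bad state. These two states are absorbing and pay $1$ and $0$ per step. The behavior policy always plays action $0$.

At every step, the state is a draw from $\nu$ with probability at least $3/4$. By the symmetry of the probes, $d_h^\mu$ does not depend on the hidden pairs. In either sampling model, the hidden pair of step $h$ enters the likelihood only through the coins of step $h$.

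\textbf{Completeness.} For any $\theta'$, the function $V_{\theta',h+1}$ is exact at the two absorbing states. Its backup is therefore $f((b,x,t),\cdot)$, where $(x,t)$ is the hidden pair and $\tau b=\frac12+\E_\nu V_{\theta',h+1}\in[0,H]$. So Assumption~\ref{as:bc} holds.

\textbf{Coverage.} Let $\delta$ denote the difference of a quantity between two points of $\Theta$. Each construction will satisfy
\begin{equation}\label{eq:link}
|\delta t|\le\norm{\delta x}+|\delta\ell|/\tau,
\end{equation}
as well as the same inequality for directional derivatives at points of $\Theta$. Then
\begin{align*}
\E_{d_h^\mu}(\delta f)^2&\ge\tfrac3{16}\big[2(\tau\delta b)^2+(\tau\delta b+\delta\ell)^2+\tau^2\norm{\delta x}^2\big]\\
&\ge\tfrac3{16}\big[(\tau\delta b)^2+\tfrac12(\delta\ell)^2+\tau^2\norm{\delta x}^2\big]
\ge\tfrac3{64}\tau^2\norm{\delta\theta}^2\ge\kappa\norm{\delta\theta}^2.
\end{align*}
This proves $(\star)$. The same calculation with derivatives proves $(\star\star)$.

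\textbf{Regularity.} In each construction, $|\ell|$, $|w_a|$, $\tau|t|$ and $\tau\sqrt{HD}\norm x_\infty$ are at most $1$ on $\Theta_0$. This gives $|f|\le3H$ and $\norm\theta\le H/\sqrt\kappa$. On the convex hull of $\Theta^+$ we will have $\norm{\nabla\ell}\le4\tau$, and each $w_a$ will be $\kappa_1/2$-Lipschitz. Hence $f$ is $\kappa_1$-Lipschitz in $\theta$. Except in the ReLU example, the $w_a$ are affine, so only $\ell$ has nonzero higher derivatives.

\textbf{Reduction to testing.} We draw the hidden pairs independently across steps. Call a step \emph{early} if $h\le\lceil H/2\rceil$; then $H_h\ge H/2$. Actions do not affect transitions. Suppose the expected loss at the decision state, averaged over early steps, is at least $\Delta/4$. Then
\begin{equation}\label{eq:test}
\E[v^\star-v^{\widehat\pi}]\ge\frac H2\cdot\frac38\cdot\frac\Delta4>\varepsilon .
\end{equation}

\begin{lemma}\label{lem:bits}
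At an early step, let $x=x^\omega$, where $\omega$ is uniform on $\{\pm1\}^J$ and $\norm{x^\omega}=R$. If $n\le JH^2/(32\tau^2R^2)$, then the Bayes error for the bit $\omega_j$, averaged over $j$, is at least $1/4$.
\end{lemma}

\begin{proof}
Compare with fair coins at this step, using $\mathrm{KL}(\mathrm{Ber}(\frac12+u)\,\|\,\mathrm{Ber}(\frac12))\le4u^2$. This gives
\[
I(\omega;\mathrm{data})\le n\cdot\frac1{4HD}\cdot\frac{4\tau^2HDR^2}{H_h^2}\le\frac{4n\tau^2R^2}{H^2}\le\frac J8.
\]
The bits are independent, so $\sum_jI(\omega_j;\mathrm{data})\le J/8$. By Pinsker's inequality, the error for bit $j$ is at least $\frac12-\sqrt{I(\omega_j;\mathrm{data})/2}$. Average over $j$ and use concavity.
\end{proof}

\subsection{The lower bound in Theorem~\ref{thm:main}}

\textbf{Step 1: the number of actions.} Let $J=\min\{D,\lfloor\log_2A\rfloor\}$. Use actions $a\in\{0,1\}^J$, with any remaining actions duplicating $0$. Take
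\[
\Theta_0=\{\norm x_\infty\le\gamma/\sqrt J,\ |t|\le\gamma\},\qquad\ell=\tau t,\qquad w_a=\frac{\kappa_1}{2\sqrt J}\sum_{i\le J}a_ix_i.
\]
Condition \eqref{eq:link} is immediate. The hidden pairs are $x^\omega=\gamma(\omega,0)/\sqrt J$ and $t=0$. Each wrong bit costs $\Delta/J$. Lemma~\ref{lem:bits} with $R=\gamma$ and \eqref{eq:test} give
\begin{equation}\label{eq:lb1}
n^\star\ge cH^2N\min\{d,\log A\}.
\end{equation}

\textbf{Step 2: a hard bit of a code.} From now on, all actions other than $1$ duplicate action $0$. By the Varshamov--Gilbert bound, for some integer $J\ge\max\{1,D/16\}$ there are points
\[
x^\omega\in\{\pm R/\sqrt D\}^D,\qquad\omega\in\{\pm1\}^J,
\]
at pairwise distance at least $R$. Suppose $\tau\sqrt HR\le\frac12$ and $n\le JH^2/(32\tau^2R^2)$. By Lemma~\ref{lem:bits}, some bit $j$ has Bayes error at least $1/4$ on average over early steps.

The law of the data does not involve $t$, $\ell$ or $w_1$, so we may choose these after $j$. If they make $w_1=\omega_j\Delta$ at the hidden pair, then \eqref{eq:test} yields
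\begin{equation}\label{eq:code}
n^\star\ge cH^2d/(\kappa R^2).
\end{equation}
If instead $\tau\sqrt HR>\frac12$, then $H^2d/(\kappa R^2)\le100H^3d\le H^2N$, and \eqref{eq:code} follows from \eqref{eq:lb1}. So in the next two steps we may assume $\tau\sqrt HR\le\frac12$.

\textbf{Step 3: the smoothness term.} We use signed bumps, following \citet{nemirovski2000}. Fix a smooth $\chi:\R\to[0,1]$ with $\chi(0)=1$ that vanishes on $[1,\infty)$. Put
\[
\psi(x)=\sum_\omega\omega_j\,\chi\big(4\norm{x-x^\omega}^2/R^2\big).
\]
The bumps are nonzero on disjoint balls. Differentiating along lines shows that $\norm{\nabla^k\psi}_{\mathrm{op}}\le C_3R^{-k}$ for $1\le k\le q$, where $C_3\ge1$ depends only on $q$. Take
\[
R=\max\{C_3\gamma,\ (C_3\tau\gamma)^{1/q}\},\qquad\Theta_0=\{\norm x_\infty\le R/\sqrt D,\ |t|\le\gamma\},
\]
\[
\ell=\tau(t-\gamma\psi(x)),\qquad w_1=\kappa_1t/2,
\]
with hidden pairs $(x^\omega,\omega_j\gamma)$.

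The function $\gamma\psi$ is $1$-Lipschitz. This gives \eqref{eq:link} and $\norm{\nabla\ell}\le2\tau$. For $\varepsilon\le c$ we have $C_3\tau\gamma\le1$. Hence $\norm{\nabla^k\ell}_{\mathrm{op}}\le C_3\tau\gamma R^{-k}\le1$ for $2\le k\le q$. Since $\tau\gamma=320/\sqrt N$, inequality \eqref{eq:code} becomes
\begin{equation}\label{eq:lb2}
n^\star\ge cH^2\min\{dN,\ dN^{1/q}/\kappa\}.
\end{equation}

\textbf{Step 4: the coverage threshold.} Take $R=\max\{8\tau,4\gamma\}$ and
\[
\Theta_0=\bigcup_\omega\Big\{\norm{x-x^\omega}_\infty\le\frac R{8\sqrt D},\ \Big|t-\frac{\omega_jR}4\Big|\le\frac R8\Big\},\qquad
\ell=\frac{4\tau}R\Big(t^2-\frac{R^2}{16}\Big),\qquad w_1=\frac{4\Delta t}R,
\]
with hidden pairs $(x^\omega,\omega_jR/4)$. On the convex hull of $\Theta^+$ we have $|t|\le R/2$. So $|\ell'|\le4\tau$, $\ell''=8\tau/R\le1$, and all higher derivatives vanish. Also $4\Delta/R\le\kappa_1/2$.

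To check \eqref{eq:link}, note that $R/8\le|t|\le3R/8$ on $\Theta_0$. If two values of $t$ have the same sign, then $|\delta\ell|\ge\tau|\delta t|$. Likewise $|\ell'|\ge\tau$ on $\Theta_0$. If the signs differ, the points lie near different codewords, and $|\delta t|\le3R/4\le\norm{\delta x}$. Thus \eqref{eq:code} becomes
\begin{equation}\label{eq:lb3}
n^\star\ge cH^2\min\{dN,\ d/\kappa^2\}.
\end{equation}
The largest of the bounds \eqref{eq:lb1}, \eqref{eq:lb2} and \eqref{eq:lb3} is at least $cH^2\Psi$. \qed

\subsection{Proof of Theorem~\ref{thm:special}}

\textbf{Part (i).} We use the moment-matching method of \citet{lepski1999}. For every even $L\ge2$, there are probability laws $m_+,m_-$ on $[-1,1]$ whose first $L$ moments agree and whose means of $|u|$ differ by at least a constant times $1/L$. This is Lemma~1 of \citet{cai2011}, together with Bernstein's theorem on polynomial approximation of $|u|$. Since $u_+=(u+|u|)/2$, we may assume
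\[
\int u_+\,dm_+-\int u_+\,dm_-\ge c_0/L.
\]
Take $L=2\lceil\log D\rceil$, $R=4\gamma L/c_0$, $\Theta_0=\{\norm x_\infty\le R/\sqrt D,\ |t|\le\gamma\}$ and $\ell=\tau t$. At each step, draw a uniform sign. Then set $t=0$ and $x_i=Ru_i/\sqrt D$, with the $u_i$ i.i.d.\ from $m_\pm$ according to that sign. Let
\[
w_1=\frac{\kappa_1}{2\sqrt D}\sum_i(x_i)_+-\bar w,
\]
where $\bar w$ is the midpoint of the two prior means of the first term.

The size conditions hold when $\varepsilon\le c/\log d$. Every other entry of the model is affine in $\theta$. Such entries are represented by ReLU units whose biases keep them active on the convex hull of $\Theta^+$. So $f$ has the stated form, and it is affine in $\theta$ on the support of the data.

The two prior means of $w_1$ are at least $2\Delta$ and at most $-2\Delta$. Its variance is at most $C\Delta^2L^2/D$. For $d\ge C$, Chebyshev's inequality shows that with probability at least $7/8$, $w_1$ has the drawn sign and $|w_1|\ge\Delta$.

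Fix an early step and condition on its sampled states. Let $n_i$ count the probes of coordinate $i$, and put $\beta=2\tau\sqrt HR/H_h$. Relative to fair coins $Y_l\in\{\pm1\}$, the likelihood of these probes is $\prod_{l\le n_i}(1+\beta u_iY_l)$. Expand this product in orthonormal monomials. The two mixtures agree up to degree $L$, so their squared $L^2$ distance is at most
\[
4\sum_{k>L}\binom{n_i}k\beta^{2k}.
\]
Moreover, $\E\binom{n_i}k\le(n/(4HD))^k/k!$. If $n\le DH^2/(4\tau^2R^2)$, the expected squared distance is therefore at most $8/(L+1)!$.

Summing over coordinates, the total variation between the two data laws is at most $D\sqrt{2/(L+1)!}\le1/4$ for $d\ge C$. Any guess of the sign is then wrong with probability at least $3/8$. So the loss is at least $\Delta$ with probability at least $1/4$. By \eqref{eq:test}, accuracy $\varepsilon$ requires
\[
n>\frac{DH^2}{4\tau^2R^2}\ge\frac{cH^2dN}{\log^2d}.
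\]

\textbf{Part (ii).} Take $R^2=4\tau\gamma$ and
\[
\Theta_0=\{\norm x_\infty\le R/\sqrt D,\ |t|\le2\gamma\},\qquad\ell=\tau t-\norm x^2/2,\qquad w_1=\kappa_1(t-\gamma)/2.
\]
The condition $N\ge C/\kappa^2$ gives $R\le\tau$. This implies \eqref{eq:link} and $\norm{\nabla\ell}\le3\tau$. The Hessian of $\ell$ has norm $1$. Also $\tau^2HR^2\le100H\Delta\le1/4$ for $\varepsilon\le c$.

At each step, choose between two hypotheses with equal probability. Under the first, $(x,t)=(0,0)$. Under the second, $x$ is uniform on $\{\pm R/\sqrt D\}^D$ and $t=2\gamma$. Both have $\ell=0$, and $w_1$ equals $-\Delta$ and $\Delta$ respectively.

At an early step, let $x,x'$ be independent draws from the second hypothesis. For some $0\le\lambda\le4\tau^2/H^2$, the $\chi^2$ divergence between the two data laws satisfies
\[
1+\chi^2=\E\big(1+\lambda\langle x,x'\rangle\big)^n\le\E e^{n\lambda\langle x,x'\rangle}\le\exp\Big(\frac{n^2\lambda^2R^4}{2D}\Big).
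\]
If $n\le H^2\sqrt D/(4\tau^2R^2)$, then $\chi^2\le1$, and the Bayes error is at least $1/4$. By \eqref{eq:test}, accuracy $\varepsilon$ requires $n\ge cH^2\sqrt{dN}/\kappa$. \qed

\end{document}
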